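# Short Proofs and Corrections of the Wang–Jaggi Bounds for Networks with Worst-Case Bit Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Jaggi stated five bounds for a linear network with $E$ edges, min-cut $C$ and field size $2^m$, in which a fraction $p$ of all bits may be flipped. We give short proofs of their Plotkin-type, coherent Gilbert–Varshamov-type and Zyablov-type bounds at full strength, the first with a better constant. Their Hamming-type, Elias–Bassalygo-type and non-coherent Gilbert–Varshamov-type bounds are false as stated, already on a path. We prove the first two for all parameters with an added term $2\log(3Em)/(Cm)$. We prove them exactly as stated when $C\ge2$ and $m$ is sufficiently large in terms of $E$. For non-coherent codes we prove a smaller rate. Throughout we keep their assumption that any $C$ columns of the impulse response matrix are independent.

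## I. Introduction

A message crosses a network whose nodes mix packets linearly, and an adversary who sees everything flips bits subject to one overall budget. Wang and Jaggi [1] asked what rates survive when only the sink corrects errors. Their main result is a set of five bounds modelled on classical coding theory [1, Theorems 3–7].

The difficulty on the converse side is that different noise patterns can have the same effect at the sink. In [1] the classical arguments are redone in a new metric, through two Plotkin lemmas with two cases each and a Johnson lemma. We avoid this by returning to ordinary binary words. For the Plotkin-type bound, it is enough to let the adversary attack the source edges. For the other two converses, we replace each codeword near a received word by a noise pattern that explains it. One geometric fact then serves for all three.

The result of [1] cannot be proved in its entirety, because three of its statements are false. The table lists what is proved here.

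| Statement in [1] | Result here |
|---|---|
| Theorem 4 (Plotkin) | Proved, with a better constant |
| Theorem 6.1 (coherent Gilbert–Varshamov) | Proved |
| Theorem 7 (Zyablov) | Proved, with a deterministic decoder |
| Theorems 3 and 5 (Hamming, Elias–Bassalygo) | False in general. Proved with an added term for all parameters, and as stated for $C\ge2$, $m\ge m_0(E)$ |
| Theorem 6.2 (non-coherent Gilbert–Varshamov) | False if the sink does not know the network. Proved if only the source lacks this knowledge; otherwise proved with $2H(p)$ in place of $H(2p)$ |

Removing the added term requires an estimate for the size of spheres (Lemmas 7 and 8). This is the one place where our argument is longer than that of [1], and it replaces a step that is invalid there. Apart from textbook facts, our only outside tool is the Kabatiansky–Levenshtein bound, which is used only in part 2 of Theorem 3.

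### A. Previous Work on Network Error Correction

Cai and Yeung [2] gave Hamming and Gilbert–Varshamov bounds for packet errors in 2002, and Yang, Yeung and Ngai [3] refined them. In 2011, Wang, Jaggi and Li [4] introduced the bit-error model. We borrow their device of giving all noise columns the same weight. Our references to [1] are to its 2015 arXiv text; we have not checked the later journal version. Its metric is a projective metric in the sense of Gabidulin and Simonis [5]; see also [6]. In 2016, Byrne [7] proved Plotkin and Elias–Bassalygo bounds for weights induced on quotient modules, the closest work we know to our converse.

Most of our tools are old. Lemma 6 combines Elias–Bassalygo averaging [8] with the usual passage from constant-weight codes to spherical codes [9]. Lemma 7 bounds a weight distribution through random erasures, an approach found in [10], [11]. Its count of words of weight four adapts the sampling argument of Katz and Trevisan [12]. The constructions are those of Gilbert, Varshamov, Forney and Zyablov [13]–[16]. We have not found the counterexamples or the sphere estimate in the literature.

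## II. Model

### A. Network model

The network has $E$ edges and min-cut $C\le E$. Each edge carries $n$ symbols of $\mathbb F_{2^m}$, written as $m$ bits each in a fixed basis. Put
$$a=Cm,\qquad b=Em,\qquad N=bn.$$
The source sends $X\in\mathbb F_2^{a\times n}$ and the sink receives
$$Y=TX+\hat TZ,\qquad Z\in\mathbb F_2^{b\times n},\quad |Z|\le pN,$$
where $|\cdot|$ is Hamming weight and $p>0$. The impulse response matrix $\hat T$ is a $C\times E$ matrix over $\mathbb F_{2^m}$, viewed as an $a\times b$ binary matrix. Its first $C$ columns belong to the source edges and form $T$.

As in [1], we always assume that $\hat T$ is *admissible*: any $C$ of its columns are independent over $\mathbb F_{2^m}$.

### B. Code model

A code $\mathcal X\subseteq\mathbb F_2^{a\times n}$ is *good* if no two codewords can produce the same $Y$. Its rate is $\log|\mathcal X|/(an)$, the normalization used in the proofs of [1]. Let $R^*$ be the upper limit, as $n\to\infty$, of the largest rate of a good code.

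Logarithms are binary and $H$ is the binary entropy function. We use the standard estimates
$$\binom Nw\ge\frac{2^{NH(w/N)}}{N+1},\qquad \sum_{i\le\delta N}\binom Ni\le 2^{NH(\delta)}\quad(\delta\le\tfrac12).$$
We also use the elementary fact that *at most $N+1$ vectors in $\mathbb R^N$ can have pairwise negative inner products* [17].

## III. Motivating Example

Theorem 3 of [1] asserts that $R^*\le1-\frac ECH(p)$ for all $p<C/(2Em)$. Theorem 5 there asserts a smaller bound on a slightly shorter range.

Take a path of $E$ edges whose nodes forward what they receive. Then $C=1$, and $\hat T=(1,\dots,1)$ is admissible. The channel is an ordinary binary channel on $mn$ bits with error fraction $Ep$.

Let $p=1/(100Em)$, which lies in the range of both theorems. Classical Gilbert–Varshamov codes give
$$R^*\ge1-H\Big(\frac1{50m}\Big),\qquad\text{whereas}\qquad 1-EH(p)\le1-\frac{\log(100Em)}{100m}.$$
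For $m=1$ and $E=1000$, the rate exceeds $0.85$ and the asserted bound is below $0.84$. Both theorems fail in the same way for every $m$ once $E$ is large. For $E=m^3$ and $m\to\infty$ the gap is $\Omega(\log(Em)/m)$, so a correction of that order is needed on these networks.

The proof in [1] claims that $\hat T$ is injective on noise patterns of weight $pN$. It treats every column of the difference of two patterns as nonzero, although only one need be. The earlier proof in [4] pays the factor $Em+1$ from Stirling's formula once, but it is due once per column.

## IV. Transform Metric

For $U\in\mathbb F_2^{a\times n}$ let
$$\|U\|=\min\{|Z|:\hat TZ=U\}.$$
The transform distance of [1] between $U$ and $U'$ is $\|U+U'\|$. Adding preimages gives the triangle inequality. A pattern has weight at most $2\lfloor pN\rfloor$ exactly when it is a sum of two allowed patterns. Hence $\mathcal X$ is good if and only if
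$$\|T(X+X')\|>2\lfloor pN\rfloor\quad\text{for all distinct }X,X'\in\mathcal X.\tag{1}$$

Let $V_w$ be the number of $U$ with $\|U\|=w$, and let $K\subseteq\mathbb F_2^b$ be the kernel of $\hat T$. A word of $\mathbb F_2^b$ consists of $E$ *blocks* of $m$ bits. By admissibility, each nonzero word of $K$ has at least $C+1$ nonzero blocks.

Call $z\in\mathbb F_2^b$ a *leader* if it is the unique lightest word of $z+K$. Equivalently, $z$ covers less than half of the support of every nonzero word of $K$. Deleting a one from a leader therefore leaves a leader. A matrix whose columns are leaders is the unique lightest preimage of its image, so
$$V_w\ge\#\{Z:|Z|=w,\ \text{all columns of $Z$ are leaders}\}.\tag{2}$$

## V. Main Results

Put $\eta=2\log(3Em)/(Cm)$. Below, $p_0(E)>0$ is a constant depending only on $E$.

**Theorem 1 (Hamming-Type Bound).** *Let $p<\frac C{2Em}$.*

1. *We have $R^*\le1-\frac ECH(p)+\eta$.*
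2. *If $C\ge2$ and $p\le p_0(E)$, then $R^*\le1-\frac ECH(p)$.*

**Theorem 2 (Plotkin-Type Bound).** *For every $p$, we have $R^*\le\max\{0,\,1-\frac{4E}Cp\}$.*

**Theorem 3 (Elias–Bassalygo-Type Bound).** *Let $p<\frac C{2Em}\big(1-\frac C{2Em}\big)$ and $J=\frac12(1-\sqrt{1-4p})$.*

1. *We have $R^*\le1-\frac ECH(J)+\eta$.*
2. *If $C\ge2$ and $p\le p_0(E)$, then $R^*\le1-\frac ECH(J)$.*

**Theorem 4 (Gilbert–Varshamov-Type Bound).** *Let $p\le1/4$.*

1. *For every $n$ there is a good binary linear code of rate at least $1-\frac ECH(2p)$. With a further loss of $E/n$, one code is good for every admissible $\hat T$, so that only the sink needs to know $\hat T$.*
2. *Some code of rate at least $1-\frac{2E}CH(p)-\frac{2E}n$ can be decoded for every admissible $\hat T$ without knowledge of $\hat T$.*
3. *The rate in part 2 cannot in general be replaced by $1-\frac ECH(2p)-o(1)$.*

**Theorem 5 (Zyablov-Type Bound).** *Fix a known network, $p<1/4$ and $0<r<1-\frac ECH(2p)$. There are good concatenated codes of rate at least*
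$$r\left(1-\frac{2p}{H^{-1}\big(\frac CE(1-r)\big)}\right)-o(1)$$
*that can be constructed, encoded and decoded deterministically in time polynomial in $n$.*

*Remark.* In Theorems 1 and 3 we have $p<1/(2m)$. Their second parts therefore cover the whole range of $p$ claimed in [1] whenever $C\ge2$ and $m\ge m_0(E):=1/(2p_0(E))$. The field size is a design parameter in [1]. Our $m_0(E)$ is doubly exponential in $E$, and we have not tried to reduce it. The restriction $p\le1/4$ in the lower bounds is implicit in [1]; beyond it the rate is zero by Theorem 2.

## VI. Converse

Let $M(N,\rho)$ be the largest number of unit vectors in $\mathbb R^N$ with pairwise inner products at most $\rho$.

**Lemma 6.** *Let $w/N\to\beta\in(0,1)$, and fix $\rho>1-\frac p{\beta(1-\beta)}$. For large $n$, every good code satisfies*
$$|\mathcal X|\,V_w\le2^{an}M(N,\rho).$$
*In particular, $|\mathcal X|\,V_w\le2^{an}(N+1)$ if $\beta(1-\beta)<p$.*

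*Proof.* By averaging, some $Y$ has $\|Y+TX\|=w$ for at least $|\mathcal X|V_w2^{-an}$ codewords $X$. For each of them choose $Z_X$ of weight $w$ with $Y=TX+\hat TZ_X$. By (1), any two of these patterns differ in at least $2pN-1$ places.

Regard the $Z_X$ as real vectors and subtract $w/N$ from every entry. Each then has squared length $w(1-w/N)$. After normalization, their inner products are at most
$$1-\frac{2pN-1}{2w(1-w/N)}\ \longrightarrow\ 1-\frac p{\beta(1-\beta)}.$$
For the last assertion take $\rho<0$. ∎

### A. Hamming-Type Bound

*Proof of part 1 of Theorems 1 and 3.* Let $\alpha=p$ or $\alpha=J$, respectively. In both cases $\alpha<C/(2b)\le1/2$ and $\alpha(1-\alpha)\le p$.

Let $k$ be the largest integer less than $\alpha b$. Since $2k<C$, all words of weight $k$ are leaders, and (2) gives $V_{kn}\ge\binom bk^n$. Lemma 6 with $\beta=k/b$ yields
$$R^*\le1-\tfrac1a\log\tbinom bk,$$
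which is also trivially true if $k=0$. Now $0<\alpha-k/b\le1/b$, the function $H$ is subadditive, and $H(u)\le u\log(e/u)$. Therefore
$$\log\tbinom bk\ge bH(k/b)-\log(b+1)\ge bH(\alpha)-\log\big(eb(b+1)\big)\ge bH(\alpha)-2\log(3b).\qquad∎$$

To remove $\eta$, note that Lemma 6 allows the radius $(p+p^2)N$ in place of $pN$. This gains about $p^2\log(1/p)$ in the exponent. We show that collisions between noise patterns cost only $O(p^2)$. In the rest of this subsection, implied constants depend only on $E$.

**Lemma 7.** *Let $C\ge2$ and $\gamma=E2^E$, and let $A_k$ be the number of words of weight $k$ in $K$. Then $A_k\le e(\gamma m^{1/3})^k$ for all $k$, and $A_4\le32E^4m$.*

*Proof.* Let $S$ contain each bit position independently with probability $\varepsilon=1/(\gamma m^{1/3})$. For a binary linear code $L$, let $L[S]$ be its subcode supported in $S$. Put $g(\lambda)=\varepsilon(e^{E\lambda}-1)$, with iterates $g^{(d)}$. We claim that if every nonzero word of $L\subseteq\mathbb F_2^b$ has at least $d\ge1$ nonzero blocks, then
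$$\mathbb E\,e^{\lambda\dim L[S]}\le e^{m\,g^{(d)}(\lambda)}\qquad(\lambda\ge0).\tag{3}$$

Consider the words of $L$ that vanish after block $j$ and whose first $j-1$ blocks are supported in $S$. Let $W_j$ be the space of their $j$th blocks. Filtering $L[S]$ by the last nonzero block gives $\dim L[S]=\sum_j\dim W_j[S]$.

The space $W_j$ is independent of the part of $S$ in block $j$. Given $W_j$, choose a set $I$ of $\dim W_j$ positions that determine its words. Then $\dim W_j[S]\le|I\cap S|$, which is a binomial variable. By convexity,
$$\mathbb E\,e^{\lambda\dim L[S]}\le\max_j\mathbb E\,e^{E\lambda\dim W_j[S]}\le\max_j\mathbb E\,e^{g(\lambda)\dim W_j}.$$
For $d=1$, use $\dim W_j\le m$. For $d\ge2$, setting block $j$ to zero maps $L$ injectively onto a code $L'$ whose nonzero words have at least $d-1$ nonzero blocks. Hence $\dim W_j\le\dim L'[S]$, and (3) follows by induction.

We have $g(\ln2)\le m^{-1/3}/E$, and $g(\lambda)\le m^{-1/3}\lambda$ for $0\le\lambda\le1/E$. So $g^{(3)}(\ln2)\le1/m$, and (3) gives
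$$A_k\varepsilon^k\le\mathbb E\,|K[S]|\le e.$$

For $A_4$, fix the weight of every block, which can be done in at most $E^4$ ways. The sum of two distinct words with these block weights has even weight in every block, so it has weight at least six. The two words therefore share at most one position.

Take any nonempty family of these words. Let $Q$ be the union of their supports, and suppose that every position of $Q$ lies in at least $D$ of them. Order $Q$ by independent uniform times in $[0,1]$. If a position comes last in some word, its column of $\hat T$ is a sum of earlier columns. The words through a position are otherwise disjoint, so the columns indexed by $Q$ have rank at most
$$|Q|\int_0^1(1-u^3)^D\,du\le|Q|\int_0^\infty e^{-Du^3}du\le|Q|\,D^{-1/3}.$$
But $Q$ lies in at most four blocks, and the columns of any two blocks are independent. So the rank is at least $|Q|/2$, and $D\le8$.

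We can thus exhaust the words by repeatedly deleting a position together with the at most eight remaining words through it. There are at most $4m$ positions, and hence at most $32m$ words. ∎

**Lemma 8.** *There are $c,\beta_0>0$, depending only on $E$, such that if $C\ge2$ and $0<\beta\le\min\{\beta_0,1/m\}$, then*
$$V_{\lfloor\beta N\rfloor}\ge2^{N(H(\beta)-c\beta^2-o(1))}\qquad(n\to\infty).$$

*Proof.* Let the entries of $Z$ be independent and equal to one with probability $\tau=2\beta$. A column fails to be a leader with probability
$$q\le\sum_{k\ge3}A_k2^k\tau^{\lceil k/2\rceil}.$$
By Lemma 7, the terms $k=3,4$ are $O(m\tau^2)$. For $j\ge3$, the terms $k=2j-1$ and $k=2j$ are each at most $e\xi^j$, where $\xi=4\gamma^2m^{2/3}\tau$. Since $m\tau\le2$, we have $\xi=O(\tau^{1/3})\le1/2$ for small $\beta_0$. These terms then sum to $O(m^2\tau^3)=O(m\tau^2)$.

Thus $q=O(m\beta^2)$, which is at most $1/2$ for small $\beta_0$. All columns are leaders with probability $(1-q)^n\ge4^{-qn}\ge2^{-c\beta^2N}$.

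Let $f(w)$ be the fraction of matrices of weight $w$ whose columns are all leaders. Deleting a random one shows that $f$ is nonincreasing. With $w=\lfloor\beta N\rfloor$, Chernoff's bound gives
$$2^{-c\beta^2N}\le f(w)+\Pr(|Z|<w)\le f(w)+e^{-\beta N/4}.$$
For small $\beta_0$, the last term is exponentially smaller than the left side. Finally, $V_w\ge f(w)\binom Nw$ by (2). ∎

*Proof of Theorem 1, part 2.* Take $\beta=p+p^2\le2p\le1/m$. Then $\beta(1-\beta)<p$, so for small $p$ Lemmas 6 and 8 give
$$R^*\le1-\tfrac EC\big(H(\beta)-c\beta^2\big).$$
By concavity, $H(\beta)-H(p)\ge p^2\log\frac{1-\beta}\beta$. This exceeds $4cp^2\ge c\beta^2$ when $p_0(E)$ is small enough. ∎

### B. Plotkin-Type Bound

*Proof of Theorem 2.* Placing $U$ on the source edges shows that $\|TU\|\le|U|$. By (1), a good code is therefore an ordinary binary code of length $an$ and distance greater than $2\lfloor pN\rfloor$. The classical Plotkin argument now applies.

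Fix $\ell=\min\{an,4\lfloor pN\rfloor\}$ positions. Codewords that agree elsewhere give $\pm1$ vectors in $\mathbb R^\ell$ with pairwise negative inner products. Hence $|\mathcal X|\le(\ell+1)2^{an-\ell}$. ∎

The four cases of [1, Theorem 4] say that $R^*\le\max\{0,1-\mu p\}$, where $\mu=\frac{E^2}{C(E-C)}$ if $E\ge2C$ and $\mu=4$ otherwise. In the first case $\mu\le2E/C$, and in the second $\mu\le4E/C$. So Theorem 2 implies all four.

### C. Elias–Bassalygo-Type Bound

Part 1 of Theorem 3 was proved above. For part 2 we use the Kabatiansky–Levenshtein bound [18]. It states that $M(N,\rho)\le2^{N(\kappa(\rho)+o(1))}$ for fixed $0<\rho<1$, where
$$\kappa(\rho)=(1+\sigma)\log(1+\sigma)-\sigma\log\sigma,\qquad \sigma=\tfrac12\big((1-\rho^2)^{-1/2}-1\big).$$
As $\rho\to0$ we have $\sigma\sim\rho^2/4$, and so $\kappa(\rho)\sim\frac12\rho^2\log(1/\rho)$.

*Proof of Theorem 3, part 2.* Take $\beta=J+p^2$. For small $p$ we have $\beta\le2p\le1/m$. Also $\beta(1-\beta)\le p+p^2$, so Lemma 6 applies with $\rho=p$. Together with Lemma 8 it gives
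$$R^*\le1-\tfrac EC\big(H(\beta)-c\beta^2-\kappa(p)\big).$$
As $p\to0$,
$$H(\beta)-H(J)\sim p^2\log(1/p),\qquad c\beta^2+\kappa(p)\sim\tfrac12p^2\log(1/p).$$
The first quantity exceeds the second for all $p$ below a threshold that depends only on $c$, and hence only on $E$. ∎

## VII. Achievability

### A. Gilbert–Varshamov-Type Bounds

*1) Coherent codes (Theorem 4, part 1).* Let $F=\{U:\|TU\|\le2pN\}$, so that $|F|\le2^{NH(2p)}$. Choose a maximal subspace $\mathcal X$ with $\mathcal X\cap F=\{0\}$. It is good by (1). Any matrix outside $\mathcal X+F$ could be adjoined to it, so $|\mathcal X||F|\ge2^{an}$. This gives the stated rate.

To serve every admissible $\hat T$, replace $F$ by its union over the at most $2^{CEm}$ choices of $\hat T$. This costs at most $E/n$ in rate. ∎

*2) Non-coherent codes (Theorem 4, part 2).* A sink that does not know $\hat T$ can confuse $X$ and $X'$ exactly when
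$$TX+\hat TZ=T'X'+\hat T'Z'\tag{4}$$
for some admissible $\hat T,\hat T'$ and allowed $Z,Z'$. Given $X$, these four objects determine $X'$. So $X$ is confusable with at most $2^{2CEm+2NH(p)}$ matrices, itself included. Greedy selection gives the stated rate. ∎

*3) A counterexample (Theorem 4, part 3).* The argument of [1] accounts for (4) only when $\hat T=\hat T'$. Take a path with $E=100$ and $p=1/2400$, for which
$$1-100H(2p)>0.02,\qquad 194H(p)>1.02.$$
We show that, for large $m$, *any* two matrices $X,X'$ are confusable. A non-coherent code then has only one codeword.

Every vector $(1,t_2,\dots,t_{99},1)$ with nonzero entries is an admissible impulse response of the path, with $T=1$. For the moment, choose all $t_i,t_i'$ independently and uniformly from $\mathbb F_{2^m}$. Fix a symbol $u$ of binary weight one. For $z,z'\in\mathbb F_{2^m}^{97}$, each of binary weight $\lfloor97pm\rfloor$, form
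$$t_2u+\sum_{i=3}^{99}(t_iz_i+t_i'z_i').$$
No two of the vectors $(u,z,z')$ are proportional, so these sums are uniform and pairwise independent. There are $2^{(194H(p)-o(1))m}\ge m2^m$ of them. By Chebyshev's inequality, they miss a given symbol with probability at most $1/m$.

Some choice of coefficients therefore represents all but at most $n/m$ columns of $X+X'$. Produce the remaining columns on the last edge, using at most $n$ flips in total. If a coefficient is zero, change it to one and delete the noise on that edge, which leaves the sums unchanged. Now (4) holds with admissible matrices, and for large $m$,
$$|Z|,|Z'|\le97pmn+2n\le pN.\qquad∎$$

### B. Concatenated Codes and Zyablov-Type Bound

We prove Theorem 5.

*1) Construction.* Put
$$\delta=H^{-1}\big(\tfrac CE(1-r)\big)>2p,\qquad k=\Big\lceil\frac{\log n}{ra}\Big\rceil,\qquad D=\delta bk.$$
Apply the maximal-subspace argument to matrices with $k$ columns. It gives an inner code of dimension $h\ge rak\ge\log n$ whose nonzero words satisfy $\|TU\|>D$. Since $k=O(\log n)$, exhaustive search constructs and decodes this code in polynomial time.

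The outer code is a Reed–Solomon code over $\mathbb F_{2^h}$ of length $\lfloor n/k\rfloor$ and distance $\Delta=\lfloor2pN/D\rfloor+1$. Its rate tends to $1-2p/\delta$. The concatenated code, padded with zero columns, has the stated rate. It is good because its transform distance is at least $\Delta D>2pN$.

*2) Generalized minimum distance decoding.* Fix $\theta\in[0,D/2)$. Decode each received segment $Y_i$ of $k$ columns to the unique inner word $U$ with $\|Y_i+TU\|\le\theta$, and erase it if there is none.

Let $d_i$ be the transform distance of $Y_i$ from its noiseless value. Segment $i$ is erased or wrong only if $d_i>\theta$, and it is wrong only if $d_i>D-\theta$. Hence
$$\#\text{erasures}+2\,\#\text{errors}\le\sum_i\big(\mathbf 1[d_i>\theta]+\mathbf 1[d_i>D-\theta]\big).$$
The integral of the right side over $[0,D/2)$ is $\sum_i\min\{d_i,D\}\le pN$. For some $\theta$, the left side is therefore at most $2pN/D<\Delta$, and standard errors-and-erasures decoding of the outer code succeeds.

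Only $\lfloor\theta\rfloor$ affects the decoder. Try each of its $O(\log n)$ values and output the candidate $X$ with $\|Y+TX\|\le pN$. This candidate is unique because the code is good. ∎

## VIII. Conclusion

The Plotkin-type, coherent Gilbert–Varshamov-type and Zyablov-type bounds of [1] follow quickly from classical arguments. Its Hamming-type and Elias–Bassalygo-type bounds follow from one lifting lemma, with an added term in general and without it when $C\ge2$ and the field is large. Its non-coherent bound must be weakened. We leave open whether the two converses, with negative values read as zero, hold without the added term for $C\ge2$ over every field $\mathbb F_{2^m}$.
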